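\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title[Nonlinear margins of the double-indexed Hill process]{A smoothness
threshold of $3/4$ for the nonlinear margins of the double-indexed Hill process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_{1,n}\leq\dots\leq X_{n,n}$ be an ordered i.i.d.\ sample with extreme
value index $\gamma>0$. Lo and Ngom proposed to estimate $\gamma$ by the margins of
\begin{equation*}
T_n(f,s)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right)^s ,
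\end{equation*}
and to improve on them by changing the weights and combining margins. We study how
far this can go when $s\neq1$. We work on second order Pareto classes with
exponent $\rho>0$, in which the remainder of the log-quantile function is
H\"older of order $\alpha\in[0,1]$. On each of them Hill's estimator has the
optimal rate $n^{-\rho/(2\rho+1)}$.

We prove that no measurable function of $d$ margins, with arbitrary nonrandom real
weights and with powers in a fixed finite subset of $(0,\infty)\setminus\{1\}$,
has a uniform rate better than
\begin{equation*}
r_n=n^{-\rho/(2\rho+1+2(3/4-\alpha)_+)},
\end{equation*}
even if $d$ grows as fast as $r_n^{-1/4}$. A single margin attains $r_n$ when
$s>1-2\alpha$, and so whenever $s>1$. Hence these combinations can reach Hill's
rate if and only if $\alpha\geq3/4$.
\end{abstract}

\keywords{Extreme value index; Hill process; log-spacings; minimax lower bound;
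total variation; integration by parts}

\maketitle

\section{Introduction}

\subsection{General introduction}

This paper is about the accuracy with which a positive extreme value index can be
recovered from weighted powers of consecutive log-spacings. Let $X_1,\dots,X_n$ be
independent positive random variables whose distribution function (\textit{df})
$F$ has a regularly varying tail of index $-1/\gamma$. The scaled log-spacings are
\begin{equation*}
Z_j=j\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right),\qquad 1\leq j<n .
\end{equation*}
Hill's estimator \cite{hill} is the mean of $Z_1,\dots,Z_k$, and the kernel
estimators of Cs\"org\H{o}, Deheuvels and Mason \cite{cdm} are weighted means.
Lo and Ngom \cite{ln} added a power $s>0$ as a second index and studied the process
\begin{equation}\label{process}
T_n(f,s)=\sum_{j=1}^{n-1}f(j)\,j^{-s}Z_j^s .
\end{equation}
We have absorbed the number $k$ of extremes into the support of $f$. Each variable
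$T_n(f,s)$ is called a margin, and we call it \emph{nonlinear} when $s\neq1$.

Lo and Ngom gave sufficient conditions for consistency and for Gaussian and
non-Gaussian limit laws. Among the Diop--Lo weights $f(j)=j^\tau$, $j\leq k$, they
found that $\tau=s$ gives the least asymptotic variance. The resulting estimator is
\begin{equation}\label{est}
\widehat\gamma_{n,k}(s)=\Big(\frac1{k\,\Gamma(s+1)}\sum_{j=1}^kZ_j^s\Big)^{1/s}.
\end{equation}
They suggested two ways of doing better. One is to use other classes of weights.
The other is to combine several margins, as Segers \cite{segers} did for
estimators of Pickands type.

The benchmark for such attempts is the rate $n^{-\rho/(2\rho+1)}$, where $\rho>0$
measures the speed at which the tail approaches a Pareto tail. Hall and Welsh
\cite{hw} proved that no estimator beats it. Drees \cite{drees98,drees01} refined
their bound, and Carpentier and Kim \cite{ck} treated unknown $\rho$. These lower
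bounds concern all estimators at once, so they cannot separate $s\neq1$ from
$s=1$. The usual tool for spacing statistics is the exponential approximation of
Beirlant \textit{et al.} \cite{bdgs}, and nonlinear statistics have received less
attention than linear ones. For instance, Kevei and Viharos \cite{kv} leave the
consistency of the empirical variance of the $Z_j$ for further research. We know
of no earlier minimax lower bound specific to the nonlinear margins.

\subsection{Motivations and scope of the paper}

For an exact Pareto law, a power $s\neq1$ only costs a constant factor in the
variance. We show that over a second order Pareto class it costs a power of $n$,
unless the remainder of the log-quantile function is H\"older of order at least
$3/4$. Neither of the two suggested improvements removes the loss.
Theorem \ref{lower} allows any nonrandom real weights, depending on $n$ in any way,
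and any measurable function of the margins. The powers must lie in a fixed finite
set, and the number of margins may grow like a small power of $n$.
Theorem \ref{upper} shows that (\ref{est}) attains this lower bound for every
$s>1$. To do so it extends the range of $k$ allowed by the conditions of \cite{ln}.

Here is the heuristic reason for the threshold. A remainder which is H\"older of
order $\alpha$ may oscillate at the scale of one spacing. It then changes $Z_k$ by
a relative amount $\delta=k^{1-\alpha}(k/n)^\rho$. For $s=1$ these changes
telescope. For $s\neq1$ they leave a bias of order $\delta^2$. Hill's estimator is
best when $(k/n)^\rho=k^{-1/2}$, and for this $k$ we have $\delta^2\leq k^{-1/2}$
exactly when $\alpha\geq3/4$.

A bias computation does not give the lower bound, since a combination of margins
might cancel the bias, and irregular weights might extract other information. We
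construct two models with different indices under which the \emph{joint laws} of
the margins are close in total variation, whatever the weights. No central limit
theorem is available in this generality.

We borrow several ideas. Lower bounds for linear sketches also compare the laws of
a few linear functionals in total variation \cite{anpw}, sometimes by removing a
few dominant coordinates and matching moments on the others; see the survey
\cite{wz}. Lemma \ref{reweight} is a regularized block form of the reweighting
lemma of Cohen \textit{et al.} \cite{clmmps}. We prove it through the estimating
equation of an $M$-estimator of scatter \cite{maronna}. Lemma \ref{smooth} uses
integration by parts of Malliavin type, which Bally and Caramellino \cite{bc} used
for limit theorems in total variation. The proof of Theorem \ref{upper} uses a
martingale approximation in the manner of Gordin \cite{gordin}. All the lemmas
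that we need are proved below.

\subsection{Basic classes and representations}

Let $G$ be the \textit{df} of $\log X_1$, and put $Q(t)=G^{-1}(1-e^{-t})$ for $t>0$.
Fix $\alpha\in[0,1]$, $\rho>0$ and $A>0$. We write $F\in\HH=\HH(\alpha,\rho,A)$ if
\begin{equation*}
Q(t)=\text{const}+\gamma\,(t+h(t)),
\end{equation*}
where $\gamma=\gamma(F)>0$, $h(t)\to0$ as $t\to\infty$, and
\begin{equation}\label{class}
|h(t+x)-h(t)|\leq Ae^{-\rho t}\min(x,1)^\alpha\qquad\text{for all }t,x>0 .
\end{equation}
For $\alpha=0$ this says, up to a factor $2$ in $A$, that $|h(t)|\leq Ae^{-\rho t}$.
It is the quantile version of the second order Pareto condition of \cite{ck}.
For $\alpha=1$ it bounds $|h'(t)|$ by $Ae^{-\rho t}$, which is a condition on the
density of the kind used in \cite{hw}.

Let $S_1<S_2<\cdots$ be the points of a Poisson process of unit rate. Put
\begin{equation*}
N=S_{n+1},\qquad t_j=\log(N/S_j),\qquad E_j=j(t_j-t_{j+1})=j\log(S_{j+1}/S_j).
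\end{equation*}
We use the following classical facts (see \cite{sw}). The variables
$e^{-t_1}<\dots<e^{-t_n}$ are uniform order statistics. The variables
$N,E_1,\dots,E_n$ are independent, and the $E_j$ are standard exponential. We may
therefore take
\begin{equation}\label{rep}
\log X_{n-j+1,n}=Y_j:=Q(t_j),\qquad Z_j=j(Y_j-Y_{j+1}).
\end{equation}
Moreover $\E e^{-rt_j}\leq C_r(j/n)^r$ for each $r>0$.

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the Frobenius norm, and
$\TV(U,V)$ is the total variation distance between the laws of $U$ and $V$.
The letters $C$ and $c$ denote positive constants which may change from line to
line. They depend only on $\alpha,\rho,A$ and on the power $s$ or the function
$\varphi$ under study. They never depend on $n$, on the weights or on the number
of margins.

\section{Our results}

The lower bound is not restricted to powers. Let
$\varphi=(\varphi_1,\dots,\varphi_q):(0,\infty)\to\R^q$ be of class $C^3$. We
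require that, for some $\beta\geq0$,
\begin{equation}
\sup_{z>0}\,(1+z)^{-\beta}z^i|\varphi^{(i)}(z)|<\infty\quad\text{for }i=1,2,3,\tag{C1}
\end{equation}
and that
\begin{equation}
\varphi_1'',\dots,\varphi_q''\text{ are linearly independent.}\tag{C2}
\end{equation}
Both conditions hold for $\varphi(z)=(z^s)_{s\in\mathcal S}$ when $\mathcal S$ is
a finite subset of $(0,\infty)\setminus\{1\}$. Define
\begin{equation}\label{rate}
r_n=\begin{cases}
n^{-2\rho/(4\rho+5-4\alpha)}&\text{if }0\leq\alpha\leq3/4,\\
n^{-\rho/(2\rho+1)}&\text{if }3/4\leq\alpha\leq1 .
\end{cases}
\end{equation}

\begin{theorem}\label{lower}
Let $\varphi$ satisfy \textup{(C1)} and \textup{(C2)}. There are $c>0$ and $n_0$,
depending only on $\alpha,\rho,A,\varphi$, with the following property. For
$n\geq n_0$, for $1\leq d\leq r_n^{-1/4}$, for all real $d\times q$ matrices
$W_1,\dots,W_{n-1}$ and for every Borel function $\Psi:\R^d\to\R$, the estimator
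\begin{equation*}
\widehat\gamma=\Psi\Big(\sum_{j=1}^{n-1}W_j\,\varphi(Z_j)\Big)
\end{equation*}
satisfies
\begin{equation*}
\sup_{F\in\HH}\PP_F\Big(\Big|\frac{\widehat\gamma}{\gamma(F)}-1\Big|\geq c\,r_n\Big)\geq\frac13 .
\end{equation*}
In particular this holds for
$\widehat\gamma=\Psi(T_n(f_1,s_1),\dots,T_n(f_d,s_d))$, where the $f_i$ are
arbitrary real functions and the $s_i$ belong to a fixed finite set
$\mathcal S\subset(0,\infty)\setminus\{1\}$.
\end{theorem}

\begin{theorem}\label{upper}
Let $s>0$ and $s>1-2\alpha$. Put $\delta_{n,k}=k^{1-\alpha}(k/n)^\rho$.

\noindent 1) If $1\leq k<n$ and $\delta_{n,k}\leq1$, then in the representation
\textup{(\ref{rep})}, for every $F\in\HH$,
\begin{equation}\label{approx}
\E\Big|\frac1k\sum_{j=1}^k\big\{(Z_j/\gamma)^s-E_j^s\big\}\Big|
\leq C\Big\{(k/n)^\rho+\delta_{n,k}^2+\frac{\delta_{n,k}}{\sqrt k}\Big\}.
\end{equation}

\noindent 2) If $k=\lfloor r_n^{-2}\rfloor$, then
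\begin{equation*}
\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{F\in\HH}
\PP_F\big(|\widehat\gamma_{n,k}(s)/\gamma-1|\geq x\,r_n\big)=0 .
\end{equation*}

\noindent 3) If $k\to\infty$ and $kr_n^2\to0$, then, uniformly in $F\in\HH$,
\begin{equation*}
\sqrt k\Big(\frac{\widehat\gamma_{n,k}(s)}{\gamma}-1\Big)\leadsto
\NN\Big(0,\frac{\Gamma(2s+1)-\Gamma(s+1)^2}{s^2\,\Gamma(s+1)^2}\Big).
\end{equation*}
\end{theorem}

\subsection{Remarks and applications}

\subsubsection{On the conditions}

The power $s=1$ must be excluded from Theorem \ref{lower}, because Hill's
estimator has the rate $n^{-\rho/(2\rho+1)}$ for every $\alpha$. This classical
fact follows from (\ref{hillbias}) below. Some bound on $d$ is also necessary:
$k$ margins with indicator weights reveal $Z_1,\dots,Z_k$, and hence Hill's
estimator. We do not claim that $r_n^{-1/4}$ is the largest admissible $d$.

The weights may be signed, oscillating, or of widely different sizes. Each margin
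may have its own $k$. The theorem thus covers the Gaussian and the non-Gaussian
regimes of \cite{ln} together. It covers any rule which selects $k$ from a dyadic
grid by comparing the corresponding margins. Conditions (C1) and (C2) also hold
for $\varphi(z)=\log z$, and for a continuous combination
$\varphi(z)=\int z^s\lambda(ds)$, where $\lambda$ is a finite signed measure with
compact support in $(0,\infty)$ which is not carried by $\{1\}$.

The loss is not caused by ties. For $\alpha\leq3/4$, the laws used in the proof
have smooth positive densities on their supports and are exactly Pareto above a
threshold. They depend on $n$, but not on the weights.

\subsubsection{The Diop--Lo weights}

Take $\alpha=0$, $s>1$ and $f(j)=j^s$ for $j\leq k$. In the notation of \cite{ln},
take the Karamata function $b$ equal to zero and the bound $p_n$ of order
$(k/n)^\rho$. Condition (H2a), under which asymptotic normality is stated there,
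then requires $k^2p_n\to0$. The weaker condition (H1a) requires $k^{3/2}p_n\to0$.
Theorem \ref{upper} only requires
\begin{equation*}
k^{5/4}p_n\to0 .
\end{equation*}
The exponent $5/4$ cannot be lowered. If $k^{5/4}(k/n)^\rho\to\infty$, Theorem
\ref{lower} shows that $\sqrt k(\widehat\gamma_{n,k}(s)/\gamma-1)$ is not tight
uniformly over $\HH$. For $\rho=1$, conditions (H2a) and (H1a) stop at the rates
$n^{-1/6}$ and $n^{-1/5}$. The true limit of the nonlinear margins is $n^{-2/9}$,
while Hill's estimator attains $n^{-1/3}$.

\subsection{Best attainable rates}

We say that a sequence of estimators attains a rate if its relative error, divided
by that rate, is asymptotically tight uniformly over $\HH$. The two theorems give
the following at once.

\begin{corollary}
Let $\mathcal S$ be a nonempty finite subset of $(0,\infty)\setminus\{1\}$.
Consider the estimators which are Borel functions of at most $r_n^{-1/4}$ margins
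\textup{(\ref{process})} with nonrandom weights and with powers in $\mathcal S$.

\noindent 1) If $\max\mathcal S>1-2\alpha$, their best attainable rate on
$\HH(\alpha,\rho,A)$ is $r_n$, and one Diop--Lo margin attains it.

\noindent 2) For every such $\mathcal S$, with or without the condition in 1), they
can attain the rate $n^{-\rho/(2\rho+1)}$ if and only if $\alpha\geq3/4$.
\end{corollary}

When all the powers are at most $1-2\alpha$, which forces $\alpha<1/2$ and
$\mathcal S\subset(0,1)$, the lower bound still holds, but we do not claim that it
is attained.

\subsection{Proofs}

The lemmas quoted here are proved in Section \ref{tech}.

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\kappa\in(0,1]$ be a small constant, to be fixed at the end. The constants $C$
do not depend on $\kappa$, and $n$ is large throughout.

\medskip\noindent\textbf{Case (A): $\alpha\leq3/4$.}

\smallskip\noindent\emph{Step 1: two models.} Put
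\begin{equation*}
m=\lceil r_n^{-2}\rceil<n,\qquad\delta=\kappa m^{-1/4}.
\end{equation*}
Lemma \ref{match} provides constants $P>0$ and $c_1\in(0,1]$, two smooth
$P$-periodic functions $g_0,g_1$, and a vector $\mu\in\R^q$ with
$|\mu|\leq C\delta^2$. The $g_i$ and their first two derivatives are bounded by
$C$. With $\varepsilon=c_1\delta^2$, $\gamma_0=1$ and $\gamma_1=1+\varepsilon$,
they satisfy
\begin{equation}\label{matching}
\E\,\varphi\big(\gamma_i\{E+\delta g_i(U)-\delta g_i(U+E)\}\big)=\E\,\varphi(E)+\mu,
\qquad i=0,1 .
\end{equation}
Here $E$ is standard exponential, and $U$ is uniform on $[0,P]$ and independent of $E$.

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on
$[1,\infty)$. For $\nu>0$ define
\begin{equation*}
H_i(x)=\frac{\chi(x-m)g_i(x)}x,\quad h_{i,\nu}(t)=\delta H_i(\nu e^{-t}),\quad
Q_{i,\nu}(t)=1+\gamma_i(t+h_{i,\nu}(t)).
\end{equation*}
Write $x=\nu e^{-t}$. The function $h=h_{i,\nu}$ vanishes when $x\leq m$, and
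\begin{equation}\label{hbounds}
|h(t)|\leq C\delta/m,\qquad|h'(t)|\leq C\delta,\qquad|h''(t)|\leq C\delta x .
\end{equation}
So $Q_{i,\nu}$ is increasing, and defines a \textit{df} $F_{i,\nu}$ with index
$\gamma_i$.

We check that $F_{i,\nu}\in\HH$ when $\nu\leq2n$. Only the points $t$ with $x>m$
matter in (\ref{class}), and for these $e^{-\rho t}\geq(m/2n)^\rho$. By
(\ref{hbounds}),
\begin{equation*}
|h(t+y)-h(t)|\leq C\delta\min(y,1/m)\leq C\kappa\,m^{\alpha-5/4}\min(y,1)^\alpha .
\end{equation*}
By (\ref{rate}), $m^{\alpha-5/4}\leq(m/n)^\rho$. So (\ref{class}) holds if $\kappa$
is small.

We now randomize the model by taking $\nu=N$. Put $Y_j^{(i)}=Q_{i,N}(t_j)$ for
$j\leq n+1$. Since $N$ is independent of $(t_j)$, given $N=\nu$ the variables
$Y_1^{(i)},\dots,Y_n^{(i)}$ are the ordered logarithms of a sample from
$F_{i,\nu}$, and $Y_{n+1}^{(i)}$ is the left end of their support. The point of
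this choice is that $Ne^{-t_j}=S_j$. Thus, for $j\leq n$,
\begin{equation}\label{Zi}
Z_j^{(i)}=\gamma_iE_j(1+\delta\xi_j^{(i)}),\qquad
\xi_j^{(i)}=\frac{H_i(S_j)-H_i(S_{j+1})}{\log(S_{j+1}/S_j)},\qquad|\xi_j^{(i)}|\leq C .
\end{equation}
Set $W_n=0$ and $T^{(i)}=\sum_{j\leq n}W_j\varphi(Z_j^{(i)})$. We shall prove that
\begin{equation}\label{goal}
\TV(T^{(0)},T^{(1)})\leq C\kappa+Cr_n^{1/8}\sqrt{\log n}.
\end{equation}

\smallskip\noindent\emph{Step 2: normalization of the weights.} Let $\NN,\NN'$ be
standard Gaussian vectors in $\R^d$, independent of each other and of everything
else. Total variation is lower semicontinuous for weak convergence. It is therefore
enough to prove (\ref{goal}) for $T^{(i)}+\sigma\NN$, with constants independent
of $\sigma>0$.

For $1\leq l\leq\lfloor n/2\rfloor$, let $B_l=(W_{2l-1}\ \ W_{2l})$, a $d\times2q$
matrix. Put $\eta=\kappa/d$. Multiply $T^{(i)}+\sigma\NN$ by the invertible matrix
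$M$ of Lemma \ref{reweight}, and rename $MW_j$ as $W_j$. This does not change the
total variation distance. We are reduced to comparing the vectors
\begin{equation}\label{Vi}
V^{(i)}=\sum_{j\leq n}W_j\varphi(Z_j^{(i)})+\Omega^{1/2}\NN ,
\end{equation}
where $\Omega$ is positive definite and, for some numbers $w_l\in(0,1]$,
\begin{equation}\label{norm}
\Omega+\sum_lw_lB_lB_l^{\top}=I_d,\qquad w_l\|B_l\|^2\leq\eta,\qquad
\sum_lw_l\|B_l\|^2\leq d .
\end{equation}
At most $d/\eta$ of the $w_l$ differ from $1$. Let $R'$ be the set of the indices
$2l-1$ and $2l$ with $w_l<1$, and let $R=\{1,\dots,m\}\cup R'$. Then
\begin{equation}\label{Rbounds}
\#R'\leq2d/\eta,\qquad\sum_{j\notin R}\|W_j\|^2\leq d .
\end{equation}

\smallskip\noindent\emph{Step 3: comparison with a common vector.} Define
\begin{equation*}
\widetilde V^{(i)}=\sum_{j\in R}W_j\varphi(Z_j^{(i)})
+\sum_{j\notin R}W_j\{\varphi(E_j)+\mu\}+\Omega^{1/2}\NN .
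\end{equation*}
Let $V^*$ be the same expression with $E_j$ in place of $Z_j^{(i)}$. It does not
depend on $i$. Lemma \ref{smooth}, averaged over the shift $\eta\NN'$, gives
\begin{equation*}
\TV(V^{(i)},V^{(i)}+\eta\NN')\leq C(\eta d+\delta^2d^2).
\end{equation*}
Since $\TV(x+\eta\NN',y+\eta\NN')\leq|x-y|/\eta$, Lemma \ref{couple} (with the
$W_j$, $j\in R$, replaced by zero) and (\ref{Rbounds}) give
\begin{equation*}
\TV(V^{(i)}+\eta\NN',\widetilde V^{(i)}+\eta\NN')
\leq\eta^{-1}\E|V^{(i)}-\widetilde V^{(i)}|\leq C\eta^{-1}\delta\sqrt{d\log n}.
\end{equation*}
Finally, Lemma \ref{few} and (\ref{Rbounds}) give
\begin{equation*}
\TV(\widetilde V^{(i)}+\eta\NN',V^*+\eta\NN')\leq C\big(\kappa+\delta\sqrt{d/\eta}\big).
\end{equation*}
Add these three bounds for $i=0$ and $i=1$. As $\eta=\kappa/d$,
$\delta\leq\kappa r_n^{1/2}$ and $d\leq r_n^{-1/4}$, we obtain (\ref{goal}).

\smallskip\noindent\emph{Step 4: conclusion.} Fix $\kappa$ so small that the right
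side of (\ref{goal}) is at most $1/5$ for large $n$. The two sets
$\{y:|y/\gamma_i-1|<\varepsilon/3\}$ are disjoint. Hence, for one value of $i$,
\begin{equation*}
\PP\big(|\Psi(T^{(i)})/\gamma_i-1|\geq\varepsilon/3\big)\geq\tfrac12\big(1-\tfrac15\big)=\tfrac25 .
\end{equation*}
Since $\PP(N>2n)\to0$, there is a $\nu\leq2n$ for which this probability is at
least $1/3$ under $F_{i,\nu}\in\HH$. As $\varepsilon\geq c_1\kappa^2r_n/2$, Case (A)
is proved.

\medskip\noindent\textbf{Case (B): $\alpha>3/4$.} Here the two-point argument of
\cite{hw} applies to every estimator. Let $\varepsilon=\kappa r_n$, and define $t_*$
by $e^{-\rho t_*}=r_n$. Take $Q_0(t)=t$ and $Q_1(t)=t+\varepsilon(t-t_*)_+$. The
second model has $\gamma=1+\varepsilon$ and
$h(t)=\varepsilon(t_*-t)_+/(1+\varepsilon)$. For $t<t_*$,
\begin{equation*}
|h(t+x)-h(t)|\leq\varepsilon\max(1,t_*-t)\min(x,1)\leq C\kappa e^{-\rho t}\min(x,1).
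\end{equation*}
So both models are in $\HH$ for small $\kappa$. The Kullback--Leibler divergence
between the two samples is at most $Cne^{-t_*}\varepsilon^2=C\kappa^2$. Pinsker's
inequality and the argument of Step 4 finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
In this proof $\delta=\delta_{n,k}$. Put $D_j(t,x)=j\{h(t+x/j)-h(t)\}$. By
(\ref{class}),
\begin{equation}\label{Dbound}
|D_j(t,x)|\leq Aj^{1-\alpha}e^{-\rho t}x^\alpha .
\end{equation}
With $D_j=D_j(t_{j+1},E_j)$ we have $Z_j/\gamma=E_j+D_j\geq0$. For $y\geq-1$,
\begin{equation*}
|(1+y)^s-1-sy|\leq C\big(y^2+|y|^s\,\mathbb I_{\{s>2\}}\big).
\end{equation*}
The variables $E_j$ and $t_{j+1}$ are independent, and $\E E_j^{s-2+2\alpha}<\infty$
because $s>1-2\alpha$. Therefore
\begin{equation}\label{taylor}
\E\big|(Z_j/\gamma)^s-E_j^s-sE_j^{s-1}D_j\big|\leq C\delta^2,\qquad j\leq k .
\end{equation}

Each linear term $sE_j^{s-1}D_j$ may be of order $\delta$, so we must show that
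these terms cancel. Let $b_j$ be the functions of Lemma \ref{corrector}, and define
$M_j$ by
\begin{equation}\label{decomp}
sE_j^{s-1}D_j=s\Gamma(s+1)D_j+\{b_j(t_{j+1})-b_j(t_j)\}+M_j .
\end{equation}
We sum the three terms on the right over $j\leq k$. For the first, summation by
parts gives
\begin{equation}\label{hillbias}
\E\Big|\sum_{j\leq k}D_j\Big|=\E\Big|\sum_{j\leq k}\{h(t_j)-h(t_{k+1})\}\Big|\leq Ck(k/n)^\rho .
\end{equation}
The second sums to
\begin{equation*}
b_k(t_{k+1})-b_1(t_1)+\sum_{j=2}^k\{b_{j-1}(t_j)-b_j(t_j)\}.
\end{equation*}
By Lemma \ref{corrector}, its mean absolute value is at most
$C\delta+C\sum_{j\leq k}j^{-\alpha}(j/n)^\rho\leq C\delta$. For the third, since
$t_j=t_{j+1}+E_j/j$, the same lemma gives $\E(M_j\mid E_{j+1},\dots,E_n)=0$. The
$M_j$ are thus orthogonal. We have $\E M_j^2\leq C\delta^2$ because
$2s-2+2\alpha>-1$, and so $\E|\sum_{j\leq k}M_j|\leq C\delta\sqrt k$. Together with
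(\ref{taylor}), these bounds prove (\ref{approx}).

By (\ref{rate}), both $\sqrt k\,(k/n)^\rho$ and $k^{1/4}\delta$ are at most
$(kr_n^2)^{\rho+1/2+(3/4-\alpha)_+}$. The right side of (\ref{approx}) is therefore
$O(k^{-1/2})$ in Part 2 and $o(k^{-1/2})$ in Part 3. Both parts now follow from the
central limit theorem for $\sum_{j\leq k}E_j^s$ and the delta method.
\end{proof}

\section{Technical results}\label{tech}

\subsection{Technical lemmas}

The first lemma is deterministic. The next three use the notation of Case (A) in
the proof of Theorem \ref{lower}. They hold for $i=0$ and for $i=1$, and we drop
the index $i$ in their proofs.

\begin{lemma}\label{reweight}
Let $B_1,B_2,\dots$ be finitely many real matrices with $d$ rows, and let
$\sigma,\eta>0$. There are a symmetric positive definite matrix $M$ and numbers
$w_l\in(0,1]$ such that
\begin{equation*}
\sigma^2M^2+\sum_lw_l(MB_l)(MB_l)^\top=I_d,\qquad w_l\|MB_l\|^2\leq\eta .
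\end{equation*}
Moreover $\sum_lw_l\|MB_l\|^2\leq d$, and at most $d/\eta$ of the $w_l$ differ from $1$.
\end{lemma}

\begin{proof}
Let $\psi(x)=x$ on $[0,\eta]$ and $\psi(x)=\eta+\eta\log(x/\eta)$ for $x>\eta$. This
function is nonnegative and of class $C^1$. On positive definite matrices consider
\begin{equation*}
S\longmapsto\sigma^2\tr S+\sum_l\psi\big(\tr B_l^\top SB_l\big)-\log\det S .
\end{equation*}
It tends to infinity when an eigenvalue of $S$ tends to $0$ or to $\infty$, so it
has a minimizer $S$. Put $M=S^{1/2}$, $x_l=\|MB_l\|^2$ and
$w_l=\psi'(x_l)=\min(1,\eta/x_l)$. The gradient vanishes at $S$, that is,
$\sigma^2I_d+\sum_lw_lB_lB_l^\top=S^{-1}$. Multiplying by $M$ on both sides gives
the identity. Its trace gives $\sum_lw_lx_l\leq d$, and each $l$ with $w_l<1$
contributes exactly $\eta$ to this sum.
\end{proof}

\begin{lemma}\label{smooth}
Suppose that \textup{(\ref{norm})} holds with $\eta\leq1/d$. Then the vector
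\textup{(\ref{Vi})} satisfies, for every $x\in\R^d$,
\begin{equation*}
\TV(V^{(i)},V^{(i)}+x)\leq C\big(\sqrt d\,|x|+\eta d+\delta^2d^2\big).
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Moving one point.} Condition on $N$ and on the $Y_j$ with $j$ odd. The
$Y_{2l}$, $l\leq\lfloor n/2\rfloor$, are then independent, and $Y_{2l}$ has a
density proportional to $G'$ on $(Y_{2l+1},Y_{2l-1})$. Here
$G'(Q(t))=e^{-t}/Q'(t)$. Put $\partial_l=(2l)^{-1}\partial/\partial Y_{2l}$. By
(\ref{hbounds}),
\begin{equation}\label{score}
|\partial_l\log G'(Y_{2l})|\leq C(1+S_{2l})/l .
\end{equation}
Only two spacings depend on $Y_{2l}$. We have $\partial_lZ_{2l}=1$ and
$\partial_lZ_{2l-1}=-\lambda_l$, where $\lambda_l=1-1/(2l)\in[1/2,1]$. Hence
\begin{equation*}
v_l:=\partial_lV=W_{2l}\varphi'(Z_{2l})-\lambda_lW_{2l-1}\varphi'(Z_{2l-1}).
\end{equation*}

The functions $\varphi_1'',\dots,\varphi_q''$ remain linearly independent on a large
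enough compact interval of $(0,\infty)$. Fix a smooth function
$a:(0,\infty)\to[0,1]$ with compact support which is positive on that interval. Put
\begin{equation*}
a_l=a(Z_{2l-1})\,a(Z_{2l}),\qquad K=\Omega+\sum_lw_la_lv_lv_l^\top .
\end{equation*}

\emph{Nondegeneracy of $K$.} Let $K^\circ$ be obtained from $K$ by replacing every
$Z_j$ by $E_j$, and let $\overline K=\E K^\circ$. Let $\zeta,\zeta'$ be independent
with density proportional to $a(z)e^{-z}$. By the choice of $a$, the covariance
matrix of $\varphi'(\zeta)$ is positive definite. Bounding a second moment below by
a variance, we get, for $y,y'\in\R^q$,
\begin{equation*}
\E\{y\cdot\varphi'(\zeta)-\lambda_l\,y'\cdot\varphi'(\zeta')\}^2\geq c(|y|^2+|y'|^2).
\end{equation*}
Thus $\overline K\geq\Omega+c\sum_lw_lB_lB_l^\top\geq c_2I_d$ for a constant $c_2>0$.

As a function of $(\log Z_{2l-1},\log Z_{2l})$, the matrix $a_lv_lv_l^\top$ is
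bounded by $C\|B_l\|^2$ and has a Lipschitz constant at most $C\|B_l\|^2$. By
(\ref{Zi}), $|\log(Z_j/E_j)|\leq C\delta$. So $\|K-K^\circ\|\leq C\delta d$. The
terms of $K^\circ$ are independent, and therefore
$\E\|K^\circ-\overline K\|^2\leq C\sum_lw_l^2\|B_l\|^4\leq C\eta d$.

Let $\vartheta=\vartheta_0(\|K-\overline K\|)$, where $\vartheta_0$ is a fixed
smooth function with values in $[0,1]$, equal to $1$ on $[0,c_2/4]$ and to $0$ on
$[c_2/2,\infty)$. By Chebyshev's inequality,
\begin{equation}\label{cutoff}
\PP(\vartheta\neq1)\leq C(\eta d+\delta^2d^2).
\end{equation}
Where $\vartheta\neq0$, the operator norm of $K^{-1}$ is at most $2/c_2$. The vector
$u=\vartheta K^{-1}x$ is therefore a smooth function of $K$, bounded by $C|x|$, with
Lipschitz constant $C|x|$ for the Frobenius norm. In particular
$|\partial_lu|\leq C|x|w_l\|B_l\|^2$.

\emph{Integration by parts.} Let $\psi$ be a smooth function on $\R^d$ with compact
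support and $|\psi|\leq1$. Since $Ku=\vartheta x$,
\begin{equation*}
\E\{\vartheta\,x\cdot\nabla\psi(V)\}=\E\{\Omega u\cdot\nabla\psi(V)\}
+\sum_lw_l\,\E\big\{a_l(v_l\cdot u)\,\partial_l[\psi(V)]\big\}.
\end{equation*}
By Gaussian integration by parts, the first term equals
$\E\{\psi(V)\,\Omega^{1/2}u\cdot\NN\}$. It is bounded by $C|x|$, as
$\Omega\leq I_d$. In the $l$-th term of the sum we integrate by parts in $Y_{2l}$.
There is no boundary term, since $a_l$ vanishes near both ends of the interval. The
sum becomes
\begin{equation*}
-\E\Big\{\psi(V)\Big(u\cdot\sum_lw_l\Xi_l+\sum_lw_la_l\,v_l\cdot\partial_lu\Big)\Big\},
\qquad\Xi_l=\frac{\partial_l\{a_lv_lG'(Y_{2l})\}}{G'(Y_{2l})}.
\end{equation*}
Under the conditioning above, the $\Xi_l$ are independent and centred. By
(\ref{score}), $\E|\Xi_l|^2\leq C\|B_l\|^2$. Hence $\E|\sum_lw_l\Xi_l|^2\leq Cd$.
Also $w_l\|B_l\|\leq\sqrt\eta$, so
\begin{equation*}
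\sum_lw_l|a_l\,v_l\cdot\partial_lu|\leq C|x|\sum_lw_l^2\|B_l\|^3
\leq C|x|\,d\sqrt\eta\leq C|x|\sqrt d .
\end{equation*}
We have shown that $|\E\{\vartheta\,x\cdot\nabla\psi(V)\}|\leq C\sqrt d\,|x|$. Apply
this to $\psi(\cdot+tx)$ and integrate over $t\in[0,1]$. We obtain
\begin{equation*}
|\E\psi(V+x)-\E\psi(V)|\leq C\sqrt d\,|x|+2\,\PP(\vartheta\neq1),
\end{equation*}
and (\ref{cutoff}) completes the proof.
\end{proof}

\begin{lemma}\label{couple}
For any $d\times q$ matrices $W_j$, with $\|W\|^2=\sum_{m<j\leq n}\|W_j\|^2$,
\begin{equation*}
\E\Big|\sum_{m<j\leq n}W_j\{\varphi(Z_j^{(i)})-\varphi(E_j)-\mu\}\Big|
\leq C\delta\,\|W\|\sqrt{\log n}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $\Delta(z,y)=\varphi(\gamma z(1+\delta y))-\varphi(z)-\mu$. By (\ref{Zi}), the
expression in braces is $\Delta_j=\Delta(E_j,\xi_j)$. We use (C1) and the bounds
$|\gamma-1|\leq\delta^2$ and $|\mu|\leq C\delta^2$. They give, for $|y|\leq C$,
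\begin{equation}\label{Dl}
|\Delta|+|z\,\partial_z\Delta|+|\partial_y\Delta|\leq C\delta(1+z)^\beta,\qquad
|\Delta(z,0)|\leq C\delta^2(1+z)^\beta .
\end{equation}
Split the indices $m<j\leq n$ into the three random sets
\begin{equation*}
J_1=\{j:S_{j+1}\leq m\},\quad J_2=\{j:S_j<m+1,\ S_{j+1}>m\},\quad J_3=\{j:S_j\geq m+1\}.
\end{equation*}
For any random set $J$ of such indices, the Cauchy--Schwarz inequality gives
\begin{equation*}
\E\sum_{j\in J}\|W_j\|(1+E_j)^\beta\leq C\|W\|\,(\E\,\#J)^{1/2}.
\end{equation*}
Let $\Pi$ be the number of Poisson points in $[0,m]$. Then
$\E\,\#J_1\leq\E(\Pi-m)_+\leq\sqrt m$, and $\xi_j=0$ on $J_1$. So $J_1$ contributes
at most $C\delta^2m^{1/4}\|W\|\leq C\delta\|W\|$. Next, $\#J_2$ exceeds the number
of points in $[m,m+1]$ by at most one. So $J_2$ contributes at most $C\delta\|W\|$.

For $J_3$, put
\begin{equation*}
e_j=S_{j+1}-S_j,\qquad\zeta_j=\frac{g(S_j)-g(S_{j+1})}{e_j},\qquad
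\widetilde\Delta_j=\Delta(e_j,\zeta_j).
\end{equation*}
If $j\in J_3$, then $\xi_j$ is the mean of $-g'(x)+g(x)/x$ over $[S_j,S_{j+1}]$ for
the measure $dx/x$. The variable $\zeta_j$ is the mean of $-g'(x)$ over the same
interval for $dx$. Hence $|\xi_j-\zeta_j|\leq C(1+e_j)/S_j$. Moreover
$j/S_{j+1}\leq E_j/e_j\leq j/S_j$. Since $S_j$ has a gamma law, it follows that
$\E\log^2(E_j/e_j)\leq C/j$ and $\E S_j^{-2}\leq C/j^2$ for $j>m$. By (\ref{Dl}),
on $\{j\in J_3\}$,
\begin{equation*}
|\Delta_j-\widetilde\Delta_j|\leq C\delta(1+E_j+e_j)^{\beta+1}
\big\{|\log(E_j/e_j)|+S_j^{-1}\big\}.
\end{equation*}
The right side has mean at most $C\delta j^{-1/2}$. Replacing $\Delta_j$ by
$\widetilde\Delta_j$ on $J_3$ therefore costs at most
$C\delta\sum_j\|W_j\|j^{-1/2}\leq C\delta\|W\|\sqrt{\log n}$.

It remains to bound $\sum_{j\in J_3}W_j\widetilde\Delta_j$. Let
$\mathcal F_j=\sigma(S_1,\dots,S_j)$. Then $\E(\widetilde\Delta_j\mid\mathcal F_j)$
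is a $P$-periodic function of $S_j$, bounded by $C\delta$. By (\ref{matching}), its
mean over a period is exactly zero. The steps of the walk $S_j$ modulo $P$ have a
density bounded below by $e^{-P}$. So the law of this walk approaches the uniform
law geometrically fast in total variation, from any starting point. Hence
\begin{equation*}
|\E(\widetilde\Delta_j\mid\mathcal F_{l+1})|\leq C\delta e^{-c(j-l)},\qquad l<j .
\end{equation*}
For $l<j$, the event $\{l\in J_3\}$ implies $\{j\in J_3\}$, and
$\mathbb I_{\{l\in J_3\}}\widetilde\Delta_l$ is $\mathcal F_{l+1}$-measurable.
Expanding the square, we get
\begin{equation*}
\E\Big|\sum_{j\in J_3}W_j\widetilde\Delta_j\Big|^2
\leq C\delta^2\sum_{l,j}e^{-c|j-l|}\|W_l\|\,\|W_j\|\leq C\delta^2\|W\|^2 .\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{few}
Let $R=\{1,\dots,m\}\cup R'$, where $R'\subset\{1,\dots,n\}$ is nonrandom. Put
$E_j'=Z_j^{(i)}$ for $j\in R$ and $E_j'=E_j$ otherwise. Then
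\begin{equation*}
\TV\big((E_j')_{j\leq n},(E_j)_{j\leq n}\big)\leq C\big(\kappa+\delta\sqrt{\#R'}\big).
\end{equation*}
\end{lemma}

\begin{proof}
Reveal $N,E_n',E_{n-1}',\dots,E_1'$ in this order. Given $N,E_n,\dots,E_{j+1}$, the
variable $E_j'$ is a strictly increasing function of $E_j$. So the primed and the
unprimed sequences generate the same $\sigma$-fields. For $j\in R$ we have
$E_j'=u(E_j)$, where $u(x)=j\{Q(t_{j+1}+x/j)-Q(t_{j+1})\}$ and $u'=1+O(\delta)$.
The Kullback--Leibler divergence of its conditional law from the standard
exponential law is
\begin{align*}
\int_0^\infty\{u(x)-x-\log u'(x)\}e^{-x}dx
&=\int_0^\infty\{u'(x)-1-\log u'(x)\}e^{-x}dx\\
&\leq C\int_0^\infty\{u'(x)-1\}^2e^{-x}dx .
\end{align*}
Now $u'(E_j)=Q'(t_j)$, and $|Q'(t_j)-1|\leq\varepsilon+C\delta\,\mathbb I_{\{S_j>m\}}$.
With $\Pi$ as in the previous proof,
$\sum_{j\leq m}\PP(S_j>m)=\E(m-\Pi)_+\leq\sqrt m$. By the chain rule, the total
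divergence is at most
\begin{equation*}
C\big(m\varepsilon^2+\delta^2\sqrt m+\delta^2\#R'\big)\leq C\big(\kappa^2+\delta^2\#R'\big).
\end{equation*}
Pinsker's inequality gives the result.
\end{proof}

\subsection{Integral computations}

The first computation shows that an oscillation can offset a change of $\gamma$
exactly, in all the coordinates of $\varphi$ at once. This is impossible if one of
them is the function $z$.

\begin{lemma}\label{match}
Assume \textup{(C1)} and \textup{(C2)}. There are $P>0$ and $c_1\in(0,1]$ such that,
for all small $\delta>0$, equation \textup{(\ref{matching})} holds with
$\gamma_0=1$, $\gamma_1=1+c_1\delta^2$, a vector $\mu$ with $|\mu|\leq C\delta^2$,
and two $P$-periodic trigonometric polynomials with
$|g_i|+|g_i'|+|g_i''|\leq C$.
\end{lemma}

\begin{proof}
By (C1), the function
\begin{equation*}
\Lambda(\omega)=\int_0^\infty\varphi''(x)(1-\cos\omega x)e^{-x}dx
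\end{equation*}
is well defined and of class $C^2$. Suppose that $y\cdot\Lambda(\omega)=0$ for all
rational $\omega>0$. Then this holds for all $\omega>0$. Differentiating twice, we
see that the cosine transform of the integrable function
$x^2e^{-x}\,y\cdot\varphi''(x)$ vanishes. So $y=0$ by (C2). We can therefore choose
distinct positive rationals $\omega_1,\dots,\omega_q$ for which the matrix
$\mathbf\Lambda$ with columns $\Lambda(\omega_l)$ is invertible. Let $P$ be a common
period of the functions $\cos\omega_lx$.

Let $\mathbf 1=(1,\dots,1)\in\R^q$. For $|\theta-\mathbf 1|\leq1/2$, put
\begin{gather*}
g^\theta(x)=\sum_{l=1}^q\sqrt{\theta_l}\,\cos\omega_lx,\qquad
\zeta=\frac{g^\theta(U)-g^\theta(U+E)}E,\\
\Phi(\gamma,\theta)=\E\,\varphi\big(\gamma E(1+\delta\zeta)\big).
\end{gather*}
Then $|\zeta|\leq C$, $\E(\zeta\mid E)=0$ and
$E^2\,\E(\zeta^2\mid E)=\sum_l\theta_l(1-\cos\omega_lE)$. Taylor's formula and (C1)
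give, uniformly in $\theta$ and in $1\leq\gamma\leq2$,
\begin{equation}\label{Phi}
\Phi(\gamma,\theta)=\E\,\varphi(E)+\tfrac12\delta^2\mathbf\Lambda\theta+O(\gamma-1+\delta^3).
\end{equation}
Take $\gamma_1=1+c_1\delta^2$. By (\ref{Phi}), the continuous map
\begin{equation*}
\theta\longmapsto\theta-2\delta^{-2}\mathbf\Lambda^{-1}\{\Phi(\gamma_1,\theta)-\Phi(1,\mathbf 1)\}
\end{equation*}
takes its values within $C(c_1+\delta)$ of $\mathbf 1$. For small $c_1$ and $\delta$
it maps the ball $|\theta-\mathbf 1|\leq1/2$ into itself. By Brouwer's theorem it
has a fixed point $\theta$, and then $\Phi(\gamma_1,\theta)=\Phi(1,\mathbf 1)$. We
take $g_0=g^{\mathbf 1}$, $g_1=g^\theta$ and $\mu=\Phi(1,\mathbf 1)-\E\,\varphi(E)$.
\end{proof}

The second computation supplies the functions used in (\ref{decomp}).

\begin{lemma}\label{corrector}
Let $s>0$, let $h$ satisfy \textup{(\ref{class})}, and let $E$ be standard
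exponential. With $D_j(t,x)=j\{h(t+x/j)-h(t)\}$, there are functions $b_j$ such that
\begin{equation}\label{poisson}
\E\{sE^{s-1}D_j(t,E)\}=s\Gamma(s+1)\,\E D_j(t,E)+b_j(t)-\E\,b_j(t+E/j).
\end{equation}
They satisfy $|b_j(t)|\leq Cj^{1-\alpha}e^{-\rho t}$ and, for $j\geq2$,
$|b_j(t)-b_{j-1}(t)|\leq Cj^{-\alpha}e^{-\rho t}$.
\end{lemma}

\begin{proof}
Let $J(x)=\int_0^x\{sy^{s-1}-\Gamma(s+1)\}e^{-y}dy$. Since $J(\infty)=0$,
\begin{equation*}
L(x):=J'(x)+J(x)=sx^{s-1}e^{-x}-s\int_x^\infty y^{s-1}e^{-y}dy .
\end{equation*}
Direct integration gives
\begin{equation*}
\int_0^xL(y)e^{-(x-y)}dy=J(x),\qquad\int_0^\infty L(x)\,dx=(1-s)\Gamma(s+1).
\end{equation*}
Define $b_j(t)=\int_0^\infty L(x)D_j(t,x)\,dx$. From the identity
$D_j(t+y/j,x)=D_j(t,x+y)-D_j(t,y)$ we get
\begin{equation*}
\E\,b_j(t+E/j)=\int_0^\infty\{J(x)-(1-s)\Gamma(s+1)e^{-x}\}D_j(t,x)\,dx .
\end{equation*}
Subtracting this from $b_j(t)$ leaves
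$\int_0^\infty\{sx^{s-1}-s\Gamma(s+1)\}e^{-x}D_j(t,x)\,dx$, which proves
(\ref{poisson}).

The first bound follows from (\ref{Dbound}). For the second, regard $j$ as a real
variable and write $b_j(t)=j^2\int_0^\infty L(jy)\{h(t+y)-h(t)\}\,dy$. Then
\begin{equation*}
\frac{\partial b_j(t)}{\partial j}=\frac1j\int_0^\infty\{2L(x)+xL'(x)\}D_j(t,x)\,dx,
\qquad xL'(x)=s(s-1)x^{s-1}e^{-x}.
\end{equation*}
By (\ref{Dbound}), this derivative is bounded by $Cj^{-\alpha}e^{-\rho t}$.
\end{proof}

\end{document}
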